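\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimax error and particle allocation in the particle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic variance of a particle filter's estimate of a normalizing constant is a sum of one term for each time step. These terms can be estimated from a single run, and are used to report errors and to allocate particles. We determine what upper bounds on them guarantee about the mean absolute relative error when nothing else is assumed about the model. If each of the $n$ terms is at most a fixed number, the worst-case error with $N$ particles and multinomial resampling is of order $\min\{1,n/(N^{1/2}\log n)\}$ rather than $(n/N)^{1/2}$, and we find the exact constant as $n\to\infty$. For arbitrary bounds $u_p\geq1$ and arbitrary deterministic particle numbers, we find the worst-case error up to a universal factor. No algorithm that sees the model only through the same numbers of forward simulations improves on it by more than such a factor. The minimax allocation, again up to a universal factor in the error, is proportional to $u_p^{1/3}$ with a logarithmic correction. The asymptotically optimal square-root allocation can need a budget larger by a factor of order $n^{1/2}/(\log n)^2$.
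\end{abstract}

\section{Introduction}

A particle filter that uses $N_p$ particles at time $p$ estimates a normalizing constant with relative variance close to $\sum_{p<n}v_{p,n}/N_p$ when the $N_p$ are large, where the terms $v_{p,n}$ depend only on the model \citep{dm}. Following \citet{cl}, \citet{lw} showed how to estimate this sum, and each of its terms, from the genealogy of one run. They proposed using the estimates to choose the number of particles and to distribute them over time in proportion to $v_{p,n}^{1/2}$; see also \citet{bi}. Later work has made such estimators more stable \citep{od,jlp}. The most that any of them can deliver is the exact value of its target. We ask how much that value says about the error of a filter with finitely many particles.

Under mixing conditions, a number of particles proportional to $n$ is known to suffice \citep{cdg,bdd}, and finite-sample bounds for sequential Monte Carlo samplers are available in terms of mixing times or spectral gaps \citep{mms,lcv}. These conditions concern more than the $v_{p,n}$. The closest earlier result is that of \citet{gol}, who bound the total variation error of the filter by a multiple of $n/N^{1/2}$. They assume bounded chi-square divergences and a bound on one-step density ratios, which together imply that the $v_{p,n}$ are bounded. This leaves a gap between the $n$ particles suggested by the asymptotic variance and the $n^2$ that they prove sufficient. For importance sampling, \citet{cd} showed that an empirical variance can be misleadingly small. In our examples the exact asymptotic variance is itself small and misleading.

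We show that when the $v_{p,n}$ are bounded by a constant and nothing else is assumed, the number of particles required is of order $n^2/(\log n)^2$, and for multinomial resampling we identify the leading constant. We then allow any bounds $v_{p,n}\leq u_p$ with $u_p\geq1$ and any deterministic $N_p$. We determine the worst-case error up to a universal factor, and show that the particle filter is minimax in this sense among forward simulation algorithms with the same budgets. Optimizing over the $N_p$ leads to a cube-root rule in place of the square-root rule. The upper bounds rest on the identity that makes the estimator of \citet{lw} unbiased, and the lower bounds on one family of finite-state models.

\section{Particle filters}

\subsection{Notation and conventions}

For a measure $\mu$, a kernel $K$ and a function $f$, the integrals $\mu(f)$ and $K(f)$ and the measure $\mu K$ have their usual meanings, and $f\mu$ is the measure with density $f$ with respect to $\mu$. We write $[m]=\{1,\ldots,m\}$, $x^+=\max(x,0)$ and $1_A$ for the indicator of $A$. Logarithms are natural. The running maximum of a sequence $a_0,a_1,\ldots$ is $\bar a_p=\max_{q\leq p}a_q$.

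\subsection{Feynman--Kac models and particle approximations}

A model with horizon $n\geq1$ consists of a probability measure $M_0$, Markov kernels $M_1,\ldots,M_n$ and bounded non-negative potentials $G_0,\ldots,G_{n-1}$ on some measurable space. Put
\[
Q_p(x,dy)=G_{p-1}(x)M_p(x,dy),\qquad \gamma_0=M_0,\qquad\gamma_p=\gamma_{p-1}Q_p,\qquad\eta_p=\gamma_p/\gamma_p(1),
\]
and $Q_{p,n}=Q_{p+1}\cdots Q_n$. We assume that $\gamma_n(1)>0$. The particle numbers $N_p\geq2$ are deterministic.

\begin{algo}\label{alg}The particle filter with Eve indices.
\begin{enumerate}
\item Independently for $j\in[N_0]$, draw $\zeta_0^j$ from $M_0$, and put $E_0^j=j$.
\item For $p=1,\ldots,n$, independently for $j\in[N_p]$, select $a\in[N_{p-1}]$ with probability proportional to $G_{p-1}(\zeta_{p-1}^a)$, draw $\zeta_p^j$ from $M_p(\zeta_{p-1}^a,\cdot)$, and put $E_p^j=E_{p-1}^a$. If all the weights vanish, select $a$ uniformly.
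\end{enumerate}
\end{algo}

Let $\eta_p^N$ be the empirical measure of the $\zeta_p^j$ and let $\gamma_p^N=\{\prod_{q<p}\eta_q^N(G_q)\}\eta_p^N$. We study
\[
W=\gamma_n^N(1)/\gamma_n(1),
\]
which has mean one and depends only on generations $0,\ldots,n-1$.

\subsection{Asymptotic variance and mean absolute error}

For a fixed model, the first-order approximation to $\var(W)$ is $\sum_{p<n}v_{p,n}/N_p$, where
\begin{equation}\label{eq:v}
v_{p,n}=\frac{\gamma_p(1)\,\gamma_p\{Q_{p,n}(1)^2\}}{\gamma_n(1)^2}-1.
\end{equation}
In a hidden Markov model, $v_{p,n}$ is the chi-square divergence of the smoothing distribution at time $p$ from the predictive distribution $\eta_p$. When $N_p=N$ for all $p$, the estimator of \citet{lw} is
\begin{equation}\label{eq:V}
V_n^N(1)=1-\Big(\frac{N}{N-1}\Big)^{n+1}N^{-2}\,\mathrm{card}\{(j,k):E_n^j\neq E_n^k\}.
\end{equation}

Bounds on chi-square divergences need not control $\var(W)$ itself \citep{gol}, and a variance can be large because of events that are never observed. We therefore measure error by
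\[
\Err=\tfrac12E|W-1|=E(1-W)^+=1-E\min(W,1).
\]
This lies in $[0,1]$. Along a sequence of models it tends to $0$ exactly when $W\to1$ in probability, and to $1$ exactly when $W\to0$ in probability.

\subsection{The worst-case error}

Let $\Pi_\lambda$ be Poisson with mean $\lambda$, and define
\[
H(\lambda)=E\Big(\frac{\Pi_\lambda}{\lambda}\log\frac{\Pi_\lambda}{\lambda}\Big)=E\log\frac{1+\Pi_\lambda}{\lambda},\qquad\kappa=\max_{\lambda>0}\lambda^{1/2}H(\lambda).
\]
Since $\log(1/\lambda)\leq H(\lambda)\leq\log(1+1/\lambda)$, the maximum is attained and $\log2\leq\kappa\leq1$. Numerically $\kappa\approx0.78$. Our first main result concerns a constant number of particles.

\begin{theorem}\label{thm:const}
Fix $v>0$, let $N_p=N$ for all $p$, and put
\begin{equation}\label{eq:Nstar}
N_*=\Big[\kappa\{(1+v)^{1/2}-1\}\frac{n}{\log n}\Big]^2.
\end{equation}
As $n\to\infty$, uniformly in $N\geq2$,
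\[
\sup\Err=\{1+o(1)\}\min\{1,(N_*/N)^{1/2}\}.
\]
The supremum may be taken over all models with $\max_pv_{p,n}\leq v$, or over all models with $\sum_pv_{p,n}\leq nv$.
\end{theorem}

All proofs are in the appendix. The theorem says that to guarantee $\Err\leq\epsilon$, for a fixed $\epsilon\in(0,1)$, one needs $\{1+o(1)\}N_*/\epsilon^2$ particles. The asymptotic variance suggests a number of order $n/\epsilon^2$. The extremal models depend on $n$ and, when $N>N_*$, on $N$, so there is no conflict with the central limit theorem.

\section{An upper bound from the Eve families}\label{sec:upper}

\subsection{Family martingales}

Let $\mathcal F_p$ be generated by Algorithm~\ref{alg} up to time $p$, with $\mathcal F_{-1}$ trivial. For $i\in[N_0]$, the part of $\gamma_p^N$ carried by the descendants of $\zeta_0^i$ is
\[
\gamma_p^{N,i}=\frac{\gamma_p^N(1)}{N_p}\sum_{j:E_p^j=i}\delta_{\zeta_p^j}.
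\]
For $p\geq1$, the mass $\gamma_p^N(1)=\gamma_{p-1}^NQ_p(1)$ is $\mathcal F_{p-1}$-measurable. When it is positive, the pairs $(E_p^j,\zeta_p^j)$ are conditionally independent with common law
\begin{equation}\label{eq:law}
\Pr(E_p^j=i,\ \zeta_p^j\in dx\mid\mathcal F_{p-1})=\gamma_{p-1}^{N,i}Q_p(dx)/\gamma_p^N(1).
\end{equation}
The second identity below is due to \citet{lw}.

\begin{lemma}\label{lem:eve}
For bounded $f$ and $f'$, $E\{\gamma_p^N(f)\}=\gamma_p(f)$ and
\[
E\sum_{i\neq k}\gamma_p^{N,i}(f)\gamma_p^{N,k}(f')=\gamma_p(f)\gamma_p(f')\prod_{q=0}^p(1-1/N_q).
\]
\end{lemma}

Multiplying a potential by a positive constant does not change the particle system, $W$ or (\ref{eq:v}). For the rest of this section we therefore take $\gamma_p(1)=1$ for all $p$. Put $h_p=Q_{p,n}(1)$ and $w_p=\gamma_p(h_p^2)=1+v_{p,n}$, and define
\[
S_{-1}^i=1/N_0,\qquad S_p^i=\gamma_p^{N,i}(h_p)=\sum_{j\in[N_p]}X_{p,j}^i,\qquad X_{p,j}^i=\frac{\gamma_p^N(1)}{N_p}h_p(\zeta_p^j)1_{\{E_p^j=i\}}.
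\]
Each $S^i$ is a non-negative martingale, and $W=\sum_iS_{n-1}^i$. Given $\mathcal F_{p-1}$, the vectors $(X_{p,j}^i)_{i\in[N_0]}$ are independent over $j$, and each has at most one non-zero coordinate.

For $p\geq1$ put $Z_p^i=\gamma_{p-1}^{N,i}Q_p(1)$ and $Y_p^i=\gamma_{p-1}^{N,i}Q_p(h_p^2)$. By (\ref{eq:law}),
\begin{equation}\label{eq:split}
\sum_jE\{(X_{p,j}^i)^2\mid\mathcal F_{p-1}\}=x_p^i+y_p^i,\qquad x_p^i=\frac{Z_p^iY_p^i}{N_p},\qquad y_p^i=\sum_{k\neq i}\frac{Z_p^kY_p^i}{N_p}.
\end{equation}
The first equality also holds at $p=0$, with $x_0^i=0$ and $y_0^i=w_0/N_0^2$. The term $y_p^i$ comes from competition with other families and has the size that the asymptotic variance suggests. The term $x_p^i$ comes from competition within a family. We bound it only after applying
\[
g(s,x)=\min(x/s,\ \kappa x^{1/2}),\qquad g(0,0)=0.
\]

\begin{lemma}\label{lem:budget}
For $0\leq p<n$,
\[
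E\sum_iy_p^i\leq\tau_p:=\frac{w_p}{N_p},\qquad E\sum_ig(S_{p-1}^i,x_p^i)\leq\beta_p:=\kappa\frac{w_p^{1/2}-1}{N_p^{1/2}}+\frac{w_p^{1/2}}{N_p}.
\]
\end{lemma}

\subsection{A concave transformation}

A large error requires some families to become large. We measure their growth on a logarithmic scale between two levels $0<a<b$, using
\[
\phi_{a,b}(z)=\frac1\Lambda\int_{1/b}^{1/a}\frac{1-e^{-tz}}{t^2}\,dt,\qquad\Lambda=\log(b/a).
\]
This function is increasing and concave on $[0,\infty)$, and
\begin{equation}\label{eq:phi}
z-z^2/(2a\Lambda)\leq\phi_{a,b}(z)\leq\min(z,b/\Lambda).
\end{equation}
It is also non-decreasing in $a$, being the average with respect to $dt/t$ of $(1-e^{-tz})/t$, which is non-increasing in $t$.

\begin{lemma}\label{lem:step}
Let $S=\sum_jX_j$ be a finite sum of independent non-negative variables, with $E(S)=s>0$ and $\sum_jE(X_j^2)=x+y$, where $x,y\geq0$. Then, with $\phi=\phi_{a,b}$,
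\begin{enumerate}
\item $0\leq\phi(s)-E\phi(S)\leq\{g(s,x)+y/(2a)\}/\Lambda$,
\item $\var\{\phi(S)\}\leq y+b\,g(s,x)/\Lambda$.
\end{enumerate}
\end{lemma}

Summing over families and time gives the inequality from which our worst-case upper bounds follow.

\begin{proposition}\label{prop:upper}
Let $0<a_0\leq\cdots\leq a_{n-1}<b$, $\Lambda_p=\log(b/a_p)$ and $\Delta=\sum_{p<n}\beta_p/\Lambda_p$. For every model,
\[
\Err\leq\Delta+\sum_{p<n}\frac{\tau_p}{a_p\Lambda_p}+\frac12\Big(b\Delta+\sum_{p<n}\tau_p\Big)^{1/2}.
\]
\end{proposition}

\section{Bottleneck models}\label{sec:models}

\subsection{The construction}

Let $m$ be a strictly positive probability mass function on a finite set $\mathsf K$ of classes, with $0\in\mathsf K$. For $p=0,\ldots,n$ choose $D_p\subseteq\mathsf K\setminus\{0\}$ and $q_p\in(0,1]$, with $D_n=\emptyset$. At times for which nothing is specified, we take $D_p=\emptyset$ and $q_p=1$. The state space is $\mathsf K\cup\{\dagger\}$. Define
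\[
d_p(k)=\begin{cases}q_p^{-1/2},&k\in D_p,\\1,&k\in\mathsf K\setminus D_p,\\0,&k=\dagger,\end{cases}\qquad
P_p(k,\cdot)=\begin{cases}q_p\,m(\cdot\mid D_p)+(1-q_p)\delta_\dagger,&k\in D_p,\\\delta_k,&k\notin D_p.\end{cases}
\]
The \emph{bottleneck model} has
\[
M_0=(d_0m)P_0/m(d_0),\qquad M_p=P_p\quad(p\geq1),\qquad G_p=d_pd_{p+1}.
\]
Thus a particle in $D_p$ passes time $p$ with probability $q_p$, and is compensated by a factor $q_p^{-1/2}$ both before and after the attempt. The \emph{reduced model} is the same except that $G_{n-1}=1_{\{0\}}$.

\begin{lemma}\label{lem:model}
In the bottleneck model, $Q_{p,n}(1)=d_p$ for $p<n$, $\gamma_p/\gamma_n(1)=(d_pm)P_p$ for $p\leq n$, and
\[
(1+v_{p,n})^{1/2}=m(d_p)=1+m(D_p)(q_p^{-1/2}-1).
\]
In the reduced model, $\gamma_n(1)$ is multiplied by $m(0)$, and $1+v_{p,n}=m(d_p)/m(0)$.
\end{lemma}

Suppose that a class of mass about $N^{-1/2}$ meets a bottleneck with $q_p$ about $1/N$. Then $v_{p,n}$ is of order one, and the class is lost with probability bounded away from zero. If it survives, its weight tends to increase. However, it cannot receive more than $N$ particles, so the risk persists at its next bottleneck. A multiple of $\log n$ bottlenecks removes it with high probability, and $n$ time steps allow this to be done to about $n/\log n$ classes.

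\subsection{Models that attain the constant}\label{sec:sharp}

Fix $v>0$, $\rho\in(0,1)$ and a value of $\lambda$ that attains $\kappa$. For large $n$ and an integer $N'\geq N_*$, put
\[
L=\Big\lceil\frac{\log n}{\rho H(\lambda)}\Big\rceil,\qquad K=\lfloor n/L\rfloor,\qquad q=\lambda/N'.
\]
Let $\mathsf K=\{0,\ldots,K\}$. For $k\in[K]$ take $m(k)=\{(1+v)^{1/2}-1\}q^{1/2}$, and take $D_p=\{k\}$ and $q_p=q$ when $(k-1)L\leq p<kL$. The total mass $\mu=1-m(0)$ of these classes satisfies
\begin{equation}\label{eq:mu}
\mu\leq\rho,\qquad\mu=\{\rho+o(1)\}(N_*/N')^{1/2},
\end{equation}
where the $o(1)$ term does not depend on $N'$. By Lemma~\ref{lem:model}, $v_{p,n}<v$ for all $p$.

\begin{lemma}\label{lem:loss}
In this model, if $\max_{p<n}N_p\leq N'$ then $W=R+\mu T$, where $R,T\geq0$ and
\begin{enumerate}
\item $E(R)=1-\mu$ and $\var(R)\leq(1+v)^{1/2}\sum_{p<n}N_p^{-1}$,
\item $E\min(T,1)\to0$ as $n\to\infty$, uniformly in $N'$ and the $N_p$.
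\end{enumerate}
\end{lemma}

The estimator (\ref{eq:V}) at the final time does not reveal the missing mass.

\begin{proposition}\label{prop:blind}
Take $N'=\lceil N_*\rceil$, so that the model depends only on $n$, $v$ and $\rho$. As $n\to\infty$:
\begin{enumerate}
\item if $\max_{p<n}N_p\leq N'$, then $\Err\geq\rho-o(1)$, uniformly in the $N_p$;
\item if $N_p=N\leq N'$ for all $p$ and $N/n\to\infty$, then $\sum_pv_{p,n}/N\to0$, while $V_n^N(1)\to0$ and $W\to1-\rho$ in probability.
\end{enumerate}
\end{proposition}

\section{Time-varying bounds and particle numbers}

Let $u_0,\ldots,u_{n-1}\geq1$, and let $\mathcal M(u)$ be the class of models with $v_{p,n}\leq u_p$ for all $p<n$. Put $\eps_p=(u_p/N_p)^{1/2}$, and define $\theta>0$ by
\begin{equation}\label{eq:theta}
\theta=\Psi(\theta),\qquad\Psi(t)=\sum_{p<n}\frac{\eps_p}{\log(e+t/\bar\eps_p)}.
\end{equation}
The function $\Psi$ is positive, continuous and decreasing. Hence $\theta$ exists, is unique, and lies between $t$ and $\Psi(t)$ for every $t>0$.

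Our lower bound is not confined to Algorithm~\ref{alg}. A \emph{forward simulation algorithm} is any randomized procedure that requests draws, adaptively and in any order, from $M_0$ or from $M_p(x,\cdot)$, where $x$ is a state it has already drawn at time $p-1$. With each state drawn at time $p$ it receives the value of $G_p$ there. It has no other access to the model, makes at most $N_p$ draws at each time $p<n$, and returns a number $\hat\gamma$. This covers other resampling schemes, adaptive resampling, backtracking and biased estimators.

\begin{theorem}\label{thm:general}
There is a universal constant $c>0$ such that the following hold for all $n\geq1$, $u_p\geq1$ and $N_p\geq2$.
\begin{enumerate}
\item For every model in $\mathcal M(u)$, the particle filter has $\Err\leq17\theta$.
\item There are two models in $\mathcal M(u)$, on a common finite state space, such that every forward simulation algorithm satisfies, in at least one of them,
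\[
E\min\{1,|\hat\gamma/\gamma_n(1)-1|\}\geq c\min(1,\theta).
\]
\end{enumerate}
In particular, $\sup_{\mathcal M(u)}\Err$ is within a universal factor of $\min(1,\theta)$.
\end{theorem}

\begin{remark}
The proof shows that $(\sum_p\eps_p^2/3)^{1/2}\leq\theta\leq\sum_p\eps_p$. If every $\eps_p$ equals $\eps$, then $\theta\sim n\eps/\log n$. Unlike the sum $\sum_p\eps_p^2$, the quantity $\theta$ depends on the order of the time steps. Raising the last $\eps_p$ to $n\eps/(\log n)^2$ leaves its order unchanged, while raising the first to that value makes it of order $n\eps/\log\log n$.
\end{remark}

\section{Use of the bounds to allocate particles}

\subsection{Minimax allocation}

For a total budget $B$, the sum $\sum_pu_p/N_p$ is minimized by the square-root rule $N_p\propto u_p^{1/2}$, and its minimum is $(\sum_pu_p^{1/2})^2/B$. To state the counterpart for the worst-case error, define $\Gamma>0$ by
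\[
\Gamma^{1/3}=\sum_{p<n}(u_p/\omega_p^2)^{1/3},\qquad\omega_p=\log(e+\Gamma/\bar u_p).
\]
The sum is continuous and decreasing in $\Gamma$, so there is exactly one solution.

\begin{theorem}\label{thm:alloc}
Let $u_p\geq1$ for all $p<n$, and let $B>0$.
\begin{enumerate}
\item If $\sum_{p<n}N_p\leq B$, then $\theta\geq\frac12(\Gamma/B)^{1/2}$.
\item If $N_p\geq B\,\Gamma^{-1/3}(u_p/\omega_p^2)^{1/3}$ for all $p<n$, then $\theta\leq6(\Gamma/B)^{1/2}$.
\end{enumerate}
\end{theorem}

The lower limits in part 2 sum to $B$, and rounding them up to integers $N_p\geq2$ costs at most $2n$ particles. We call the result the cube-root rule. For $B\geq4n$, Theorems~\ref{thm:general} and~\ref{thm:alloc} show that the minimax error over $\mathcal M(u)$, among all forward simulation algorithms and all deterministic allocations of $B$ draws, is within a universal factor of $\min\{1,(\Gamma/B)^{1/2}\}$. Algorithm~\ref{alg} attains this order when the cube-root rule is applied to $B/2$.

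\subsection{Comparison with the asymptotically optimal allocation}

The two rules can behave differently on a single model, even if its variance terms are known exactly.

\begin{corollary}\label{cor:neyman}
Fix $\rho\in(0,1)$. Let $u_p=1$ for $p<n-1$ and $u_{n-1}=n^3$. There is a sequence of finite-state models in $\mathcal M(u)$ such that, whenever $B/n^3\to\infty$ and $B\leq n^{7/2}/\{20(\log n)^2\}$:
\begin{enumerate}
\item the cube-root rule gives $\Err\to0$;
\item the square-root rule, computed from either the $u_p$ or the exact $v_{p,n}$ and rounded in the same way, gives $\sum_pv_{p,n}/N_p\to0$ but $\liminf\Err\geq\rho$.
\end{enumerate}
\end{corollary}

There is no need to choose between the rules. Spending half the budget according to each is minimax up to a universal factor, and at most doubles the optimal value of $\sum_pu_p/N_p$.

\section{Discussion}

\subsection{Sampling error}

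Since $\eta_n(A)=E\{W\eta_n^N(A)\}$, the total variation distance between $\eta_n$ and the law of a particle at time $n$ is at most $E(W-1)^+=\Err$. Theorem~1.1 of \citet{gol} bounds this distance by $n(u/N)^{1/2}$, with $u=C_{\mathsf{act}}(1+C_{\chi^2})$. Here $C_{\chi^2}$ bounds the chi-square divergences of the smoothing distributions from the filtering distributions, and $C_{\mathsf{act}}$ bounds the density of the smoothing transition with respect to $M_p$. Computing the divergence for a pair of consecutive states shows that $1+v_{p,n}\leq u$. Theorem~\ref{thm:general} therefore improves their bound by a factor of order $\log n$, under a weaker hypothesis. Our lower bounds concern the weaker hypothesis only, since $C_{\mathsf{act}}$ is large in a bottleneck model.

\subsection{Random particle numbers}

It matters that the budgets $N_p$ are fixed in advance. Consider the idealized choice $N_p=\max\{2,\lceil c_p\gamma_p^N(1)/\gamma_p(1)\rceil\}$, which is in the spirit of the population control of \citet{gr} and has mean at most $c_p+2$. In the normalization of Section~\ref{sec:upper}, the increment of the martingale $\gamma_p^N(h_p)$ at a time $p\geq1$ has conditional variance at most $\gamma_p^N(1)\,\gamma_{p-1}^NQ_p\{(h_p-1)^2\}/N_p$. Hence $\var(W)\leq\sum_pv_{p,n}/c_p$. This rule uses the unknown constants $\gamma_p(1)$.

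\subsection{Final remarks}

Our examples have potentials that vanish, whereas \citet{lw} take them strictly positive. This makes no difference. Replace each zero value by $\delta>0$. The state spaces are finite, so as $\delta\to0$ the quantities $v_{p,n}$ and $\gamma_n(1)$ converge, as do the law of $W$ and the probability of each particle history with $W>0$. Our examples meet their constraints strictly, and the coupling in the proof of Theorem~\ref{thm:general} is unaffected.

The results describe what follows from the variance terms at the terminal horizon alone. Bottleneck models do not mix, and further information about a model can give much better guarantees. We have found the exact constant only in the setting of Theorem~\ref{thm:const}, and have not treated general profiles in which some $u_p$ are less than one.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:eve}]
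Both identities are immediate for $p=0$. For $p\geq1$, (\ref{eq:law}) gives $E\{\gamma_p^{N,i}(f)\mid\mathcal F_{p-1}\}=\gamma_{p-1}^{N,i}Q_p(f)$. If $i\neq k$, only the $N_p(N_p-1)$ ordered pairs of distinct particles contribute to $\gamma_p^{N,i}(f)\gamma_p^{N,k}(f')$. Its conditional mean is therefore $(1-1/N_p)\,\gamma_{p-1}^{N,i}Q_p(f)\,\gamma_{p-1}^{N,k}Q_p(f')$. These formulae hold trivially when $\gamma_p^N(1)=0$. Now use induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
The case $p=0$ is immediate, so let $p\geq1$. The first bound is Lemma~\ref{lem:eve} at time $p-1$, applied to $Q_p(h_p^2)$ and $Q_p(1)$.

For the second, write $s_i=S_{p-1}^i=\gamma_{p-1}^{N,i}Q_p(h_p)$ and $r_i=(Z_p^iY_p^i)^{1/2}$. Then $r_i\geq s_i$ by the Cauchy--Schwarz inequality, and $r_i=0$ if $s_i=0$. If $s_i>0$, bounding a minimum by the average with weights $s_i/r_i$ and $1-s_i/r_i$ gives
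\[
g(s_i,x_p^i)=\min\Big(\frac{r_i^2}{N_ps_i},\frac{\kappa r_i}{N_p^{1/2}}\Big)\leq\frac{r_i}{N_p}+\kappa\frac{r_i-s_i}{N_p^{1/2}}.
\]
The resulting bound also holds if $s_i=0$. Finally, $E\sum_is_i=1$ and $E\sum_ir_i\leq(E\sum_iZ_p^i)^{1/2}(E\sum_iY_p^i)^{1/2}=w_p^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The lower bound in part 1 is Jensen's inequality. For the upper bound we compare $S$ with a Poisson variable. The probability measure $A\mapsto s^{-1}\sum_jE\{X_j1_A(X_j)\}$ has mean $(x+y)/s$, so Jensen's inequality gives $\sum_jE(X_je^{-rX_j})\geq se^{-r(x+y)/s}$ for $r\geq0$. Put $F_t(z)=s\int_0^te^{-rz/s}dr$. Integrating over $r\in[0,t]$, we obtain
\[
E(e^{-tS})\leq\exp\Big\{-\sum_jE(1-e^{-tX_j})\Big\}\leq e^{-F_t(x+y)}\leq e^{-F_t(x)}+yt^2/2,
\]
where the last step uses $F_t\geq0$ and $|F_t'|\leq t^2/2$. Since $F_t(x)\leq ts$, it follows that
\[
\Lambda\{\phi(s)-E\phi(S)\}\leq\int_0^\infty\frac{e^{-F_t(x)}-e^{-ts}}{t^2}\,dt+\frac{y}{2a}.
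\]
The integral vanishes if $x=0$. Otherwise $e^{-F_t(x)}=E\exp(-ts\Pi_\lambda/\lambda)$ with $\lambda=s^2/x$. For $z\geq0$,
\[
\int_0^\infty\frac{e^{-tz}-e^{-t}+te^{-t}(z-1)}{t^2}\,dt=z\log z-z+1,
\]
because both sides vanish to first order at $z=1$ and have second derivative $1/z$. The integrand is non-negative, so we may put $z=\Pi_\lambda/\lambda$ and take expectations. This shows that the preceding integral equals $sH(\lambda)$. As $H(\lambda)\leq\min(1/\lambda,\kappa\lambda^{-1/2})$, it is at most $g(s,x)$.

For part 2, put $b'=b/\Lambda$ and note that $\var(S)\leq x+y$. Since $\phi$ is increasing and concave with $\phi(0)=0$, we have $|\phi(S)-\phi(s)|\leq\{\phi(s)/s\}|S-s|$. By (\ref{eq:phi}), $\phi(s)/s\leq\min(1,b'/s)$, so $\var\{\phi(S)\}\leq y+b'x/s$. As $\phi$ takes values in $[0,b']$, also
\[
\var\{\phi(S)\}\leq\min(x+y,b'^2/4)\leq y+b'x^{1/2}/2.
\]
The two bounds give the result, since $\kappa\geq1/2$.
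\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Write $\phi_p=\phi_{a_p,b}$ and
\[
U_p=\sum_i\phi_p(S_p^i),\quad U_p'=\sum_i\phi_p(S_{p-1}^i),\quad A_p=U_p'-E(U_p\mid\mathcal F_{p-1}),\quad\xi_p=U_p-E(U_p\mid\mathcal F_{p-1}).
\]
We have $W\geq U_{n-1}$ by (\ref{eq:phi}), and $U_p'\geq U_{p-1}$ because $\phi_p\geq\phi_{p-1}$. Hence
\begin{equation}\label{eq:doob}
1-W\leq(1-U_0')+\sum_pA_p-\sum_p\xi_p.
\end{equation}
By (\ref{eq:phi}), $0\leq1-U_0'\leq\tau_0/(2a_0\Lambda_0)$. Apply Lemma~\ref{lem:step} to each family, conditionally on $\mathcal F_{p-1}$ and with the decomposition (\ref{eq:split}). Families with $S_{p-1}^i=0$ contribute nothing. Together with Lemma~\ref{lem:budget}, this gives $A_p\geq0$ and $E(A_p)\leq\{\beta_p+\tau_p/(2a_p)\}/\Lambda_p$.

Next we show that the summands of $U_p$ have non-positive conditional covariances. Condition on $\mathcal F_{p-1}$, and fix $i\neq k$ and $t,t'>0$. The variables $J=1-\exp(-tX_{p,j}^i)$ and $J'=1-\exp(-t'X_{p,j}^k)$ are non-negative and $JJ'=0$, so $E\{(1-J)(1-J')\}\leq E(1-J)E(1-J')$. Multiplying over $j$ shows that $\exp(-tS_p^i)$ and $\exp(-t'S_p^k)$ have non-positive covariance. Integrating over $t$ and $t'$ gives the claim.

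Lemmas~\ref{lem:budget} and~\ref{lem:step} now yield $E(\xi_p^2)\leq\tau_p+b\beta_p/\Lambda_p$. The $\xi_p$ are martingale differences, so
\[
E\Big(-\sum_p\xi_p\Big)^+=\frac12E\Big|\sum_p\xi_p\Big|\leq\frac12\Big(b\Delta+\sum_p\tau_p\Big)^{1/2}.
\]
Take positive parts and expectations in (\ref{eq:doob}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
On $\mathsf K$, the measure $(d_pm)P_p$ equals $m/d_p$ and the function $P_p(d_p)$ equals $1/d_p$. The first fact gives $G_p\{(d_pm)P_p\}=d_{p+1}m$, so by induction $\gamma_p=(d_pm)P_p/m(d_0)$. In particular $\gamma_n(1)=1/m(d_0)$. The second gives $Q_p(d_p)=d_{p-1}$, and $Q_n(1)=G_{n-1}=d_{n-1}$, so $Q_{p,n}(1)=d_p$. Both $\gamma_p(1)$ and $\gamma_p(d_p^2)$ equal $m(d_p)\gamma_n(1)$, and we substitute into (\ref{eq:v}).

In the reduced model, $\gamma_p$ is unchanged for $p<n$ and $Q_{p,n}(1)=1_{\{0\}}$. Thus $\gamma_n(1)=\gamma_p\{Q_{p,n}(1)^2\}=m(0)/m(d_0)$.
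\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Put $\nu_p=\gamma_p^N/\gamma_n(1)$ and, for $k\in[K]$,
\[
R_p=\nu_p(\{0\}),\qquad T_p^k=d_p(k)\nu_p(\{k\})/m(k),\qquad R_{-1}=1-\mu,\qquad T_{-1}^k=1.
\]
Every $D_p$ has at most one element, so $Q_p(d_p1_{\{k\}})=d_{p-1}1_{\{k\}}$ for all $k\in\mathsf K$, and these sequences are martingales. Also $W=\nu_{n-1}(d_{n-1})=R+\mu T$, with $R=R_{n-1}$ and $T=K^{-1}\sum_kT_{n-1}^k$.

For part 1, the number of particles in state $0$ is conditionally binomial and $G_{p-1}(0)=1$. Hence for $p\geq1$,
\[
\var(R_p\mid\mathcal F_{p-1})=N_p^{-1}\,\nu_{p-1}(\{0\})\,\nu_{p-1}(G_{p-1}1_{\{0\}^c}).
\]
A particle in state $0$ and a particle in another state have different Eve indices. By Lemmas~\ref{lem:eve} and~\ref{lem:model}, the mean of this expression is therefore at most $m(0)m(d_p)/N_p$. The same bound holds for $\var(R_0)$ directly. As $m(d_p)\leq(1+v)^{1/2}$,
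\begin{equation}\label{eq:R}
\var(R_p)\leq(1+v)^{1/2}\sum_{l=0}^pN_l^{-1},\qquad0\leq p\leq n.
\end{equation}

For part 2 we use fractional moments, as in the study of multiplicative cascades \citep{kp}. Let $\alpha\in(0,1)$. Suppose that $D_p=\{k\}$ and $T_{p-1}^k>0$. Given $\mathcal F_{p-1}$, the ratio $T_p^k/T_{p-1}^k$ has the law of $C/(N_pq')$, where $C$ is binomial with parameters $N_p$ and some $q'\in(0,q]$. We can obtain $C$ from $N'$ trials with success probability $q$, by choosing $N_p$ of the trials at random and retaining each of their successes with probability $q'/q$. If $C'$ is the number of successes in all $N'$ trials, then $E\{C/(N_pq')\mid C'\}=C'/\lambda$. Jensen's inequality gives
\[
E\{(T_p^k)^\alpha\mid\mathcal F_{p-1}\}\leq(T_{p-1}^k)^\alpha E\{(C'/\lambda)^\alpha\}.
\]
At all other times the conditional mean of $(T_p^k)^\alpha$ is at most $(T_{p-1}^k)^\alpha$.

As $N'\to\infty$, $E\{(C'/\lambda)^\alpha\}$ converges to $\psi(\alpha)=E\{(\Pi_\lambda/\lambda)^\alpha\}$. Since $\psi(1)=1$ and $\psi'(1)=H(\lambda)$, we can fix $\alpha<1$ with $\psi(\alpha)<\exp\{-(1-\alpha)\rho^{1/2}H(\lambda)\}$. Each class meets $L$ bottlenecks. So for large $n$ and all $N'\geq N_*$, subadditivity of $z^\alpha$ gives
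\[
E\min(T,1)\leq E(T^\alpha)\leq K^{1-\alpha}\exp\{-(1-\alpha)\rho^{1/2}H(\lambda)L\}\leq n^{(1-\alpha)(1-\rho^{-1/2})},
\]
which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
By (\ref{eq:mu}), $\mu\to\rho$. Part 1 follows from Lemma~\ref{lem:loss} and
\[
\Err=1-E\min(W,1)\geq1-E(R)-E\min(T,1).
\]
In part 2, $\sum_pv_{p,n}/N\leq nv/N\to0$, and Lemma~\ref{lem:loss} gives $W\to1-\rho$ in probability. Put $\chi=(1-1/N)^{n+1}$, which tends to one, and
\[
\Sigma=\gamma_n(1)^{-2}\sum_{i\neq k}\gamma_n^{N,i}(\{0\})\gamma_n^{N,k}(\{0\}).
\]
Then $\Sigma\leq R_n^2$, and $E(\Sigma)=\chi(1-\mu)^2$ by Lemma~\ref{lem:eve}. By (\ref{eq:R}), $R_n\to1-\rho$ in mean square. Thus $E(R_n^2-\Sigma)\to0$, and $\Sigma\to(1-\rho)^2$ in probability. From (\ref{eq:V}), on the event $W>0$,
\[
\Sigma/W^2\leq\chi\{1-V_n^N(1)\}\leq1,
\]
so $V_n^N(1)\to0$ in probability.
\end{proof}

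\begin{proof}[Proof of Theorem~\ref{thm:const}]
Put $t=(N_*/N)^{1/2}$. For the upper bound we may assume that $t\leq1$ and $\sum_pv_{p,n}\leq nv$. With a constant $C_v$ depending only on $v$, and using concavity of the square root,
\[
\sum_p\tau_p\leq\frac{n(1+v)}{N}=C_v\frac{t^2(\log n)^2}{n},\qquad\sum_p\beta_p\leq t\log n+\sum_p\tau_p\leq\{1+o(1)\}\,t\log n.
\]
For large $n$, apply Proposition~\ref{prop:upper} with $a_p=t(\log n)^2/n$ and $b=t/\log n$, so that $\Lambda_p=\log n-3\log\log n$. The three terms of the bound are at most $\{1+o(1)\}t$, $O(t/\log n)$ and $O\{t/(\log n)^{1/2}\}$, uniformly in $N$.

For the lower bound, fix $\rho\in(0,1)$. If $N\leq\lceil N_*\rceil$, Proposition~\ref{prop:blind} gives a model with $\max_pv_{p,n}<v$ and $\Err\geq\rho-o(1)$. Otherwise use the model of Section~\ref{sec:sharp} with $N'=N$. Since $1-W=\mu(1-T)-\{R-E(R)\}$, Lemma~\ref{lem:loss} and (\ref{eq:mu}) give
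\[
\Err\geq\mu\{1-E\min(T,1)\}-\var(R)^{1/2}\geq\{\rho-o(1)\}t-O(tn^{-1/2}\log n),
\]
uniformly in $N$. Now let $\rho$ increase to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For part 1, put $\ell_p=\log(e+\theta/\bar\eps_p)$, so that $\sum_p\eps_p/\ell_p=\theta$. If $\eps_p>\theta$ then $\ell_p<2$, and so $\eps_p\leq2\theta$ for every $p$. Since $\ell_p\leq1+\theta/\eps_p$, we get $\eps_p\ell_p\leq3\theta$ and hence $\sum_p\eps_p^2\leq3\theta^2$. The conditions $u_p\geq1$ and $N_p\geq2$ give $\tau_p\leq2\eps_p^2$ and $\beta_p\leq2\eps_p$.

Apply Proposition~\ref{prop:upper} with $b=\theta$ and $a_p=(e/\theta+1/\bar\eps_p)^{-1}$, which is non-decreasing in $p$. Then $\Lambda_p=\ell_p$, $\Delta\leq2\theta$ and $\tau_p/a_p\leq2(2e+1)\eps_p\leq13\eps_p$. Therefore
\[
\Err\leq2\theta+13\theta+\tfrac12(2\theta^2+6\theta^2)^{1/2}\leq17\theta.
\]

For part 2, put $t=\min(1,\theta)$. We shall construct a bottleneck model with the following properties, where $\mu=1-m(0)$ and $c_1>0$ is universal.
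\begin{itemize}
\item[(a)] $c_1t\leq\mu\leq1/4$.
\item[(b)] For each $p<n$, either $q_p=1$ or $m(D_p)q_p^{-1/2}\leq\frac25u_p^{1/2}$.
\item[(c)] Any forward simulation algorithm draws a state of $\mathsf K\setminus\{0\}$ at time $n-1$ with probability at most $1/16$.
\end{itemize}

These suffice, by Le Cam's two-point method \citep[Ch.~2]{ts}. For $u\geq1$ we have $1+\frac25u^{1/2}<(1+u)^{1/2}$. So (b) and Lemma~\ref{lem:model} give $m(d_p)<(1+u_p)^{1/2}$, and the model lies in $\mathcal M(u)$. The reduced model does too, because $1/m(0)\leq4/3<(1+u_p)^{1/2}$. The two models differ only in the values of $G_{n-1}$ on $\mathsf K\setminus\{0\}$. By (c), runs of an algorithm in the two models can be coupled to give the same output with probability at least $15/16$. For every real $z$,
\[
\min(1,|z-1|)+\min\{1,|z/(1-\mu)-1|\}\geq\mu.
\]
The expected loss in one of the models is therefore at least $15\mu/32$.

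To verify (c) we generate the randomness in advance. At each time $p$ with $D_p\neq\emptyset$, independently mark each of the $N_p$ possible requests as successful with probability $q_p$, and give it a label drawn from $m(\cdot\mid D_p)$. A request made from a state in $D_p$ returns its label if it is successful, and $\dagger$ otherwise. A request at time $0$ starts from an independent draw from $d_0m/m(d_0)$. Call $p$ \emph{open} if at least one of its marks is successful. Marks and labels at different times are independent, and $p$ is open with probability at most $N_pq_p$.

Choose a constant $c_0\in(0,1/e]$ so small that $\sum_{j\geq0}\min\{c_0,2\exp(-2^j)\}\leq1/8$. Suppose first that $\eps_p\geq c_0t$ for some $p$. Take $\mathsf K=\{0,1\}$, $m(1)=c_0t/10$, $D_p=\{1\}$ and $q_p=1/(16N_p)$. Then (a) and (b) hold, and (c) holds because class $1$ can be drawn at time $n-1$ only if $p$ is open.

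Suppose now that $\eps_p<c_0t$ for all $p$, and redefine $\ell_p=\log(e+t/\bar\eps_p)$. Then $\sum_p\eps_p/\ell_p=\Psi(t)\geq t$. For $j\geq0$ let
\[
I_j=\{p<n:2^j\leq\ell_p<2^{j+1}\},\qquad L_j=2^{j+1},
\]
and consider only those $j$ for which $I_j$ is non-empty. As $\ell_p$ is non-increasing, $I_j$ is an interval. Its first element $s_j$ is either zero or a time at which $\bar\eps_p$ increases, so
\begin{equation}\label{eq:seed}
\eps_{s_j}=\bar\eps_{s_j}\geq t\exp(-L_j).
\end{equation}
Also $\exp(\ell_p)\leq2t/\bar\eps_p$, because $t/\bar\eps_p\geq e$. Thus $\eps^{(j)}=\max_{p\in I_j}\eps_p$ is at most $t\min\{c_0,2\exp(-2^j)\}$, and $\sum_j\eps^{(j)}\leq t/8$.

List $I_j\setminus\{s_j\}$ in decreasing order of $\eps_p$ and cut the list into blocks of length $L_j$, discarding any incomplete last block. Create one class for each block, and let $\mathsf K_j$ be the set of these classes. Let $m'(k)$ be the least $\eps_p$ in the block of class $k$. Every entry of the list after the first $L_j$ is at most the minimum of the preceding block, so
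\[
\sum_{p\in I_j}\eps_p\leq(L_j+1)\eps^{(j)}+L_j\sum_{k\in\mathsf K_j}m'(k).
\]
Divide by $L_j$, use $L_j\leq2\ell_p$ on $I_j$, and sum over $j$. This gives $\sum_km'(k)\geq t/2-2\sum_j\eps^{(j)}\geq t/4$. We can therefore choose positive masses $m(k)\leq m'(k)/10$ with total $\mu=t/40$, and give the remaining mass to class $0$. So (a) holds.

At each time $p$ in the block of class $k$, take $D_p=\{k\}$ and $q_p=1/(16N_p)$. If $\mathsf K_j\neq\emptyset$, take $D_{s_j}=\mathsf K_j$ and $q_{s_j}=\min\{1,t^2/(256u_{s_j})\}$. Property (b) holds at times of the first kind because $m(k)\leq\eps_p/10$, and at times of the second kind because $m(\mathsf K_j)\leq t/40$.

A class $k\in\mathsf K_j$ can be drawn at time $n-1$ only if it is the label of a successful request at time $s_j$ and all $L_j$ times in its block are open. By independence, this has probability at most $N_{s_j}q_{s_j}m(k\mid\mathsf K_j)16^{-L_j}$. By (\ref{eq:seed}), $N_{s_j}q_{s_j}\leq\exp(2L_j)/256$. Summing over $k$ and $j$, and using $e^2<8$, bounds the probability in (c) by $\sum_j2^{-L_j}/256<1/16$.

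The last assertion of the theorem follows because Algorithm~\ref{alg} is a forward simulation algorithm whose expected loss is at most $2\Err$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alloc}]
Put $t=(\Gamma/B)^{1/2}$ and $z_p=\Gamma/\bar u_p$, so that $\omega_p=\log(e+z_p)$. Since $\theta$ lies between $t$ and $\Psi(t)$, it suffices to prove $\Psi(t)\geq t/2$ in part 1 and $\Psi(t)\leq6t$ in part 2.

For part 1, H\"older's inequality gives
\[
\Gamma^{1/3}=\sum_p(\eps_p/\omega_p)^{2/3}N_p^{1/3}\leq\Big(\sum_p\eps_p/\omega_p\Big)^{2/3}B^{1/3},
\]
so $\sum_p\eps_p/\omega_p\geq t$. Every $N_p$ is at most $B$, so $t/\bar\eps_p\leq z_p^{1/2}$ and $\log(e+t/\bar\eps_p)\leq2\omega_p$. Hence $\Psi(t)\geq t/2$.

In part 2, $\eps_p\leq t(u_p\omega_p/\Gamma)^{1/3}$, so $\sum_p\eps_p/\omega_p\leq t$. The function $u\mapsto u\log(e+\Gamma/u)$ is increasing, so $u_q\omega_q\leq\bar u_p\omega_p$ for $q\leq p$. Thus $t/\bar\eps_p\geq(z_p/\omega_p)^{1/3}$. Using $1\leq\omega_p\leq(e+z_p)^{1/2}$, we obtain
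\[
(e+t/\bar\eps_p)^3\geq e+z_p/\omega_p\geq(e+z_p)^{1/2}.
\]
So $\log(e+t/\bar\eps_p)\geq\omega_p/6$, and $\Psi(t)\leq6t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:neyman}]
Start from the model of Proposition~\ref{prop:blind} with $v=1$ and horizon $n-1$. Replace its last kernel $M_{n-1}$ by one that sends every state to $0$ with probability $1/(1+n^3)$ and to $\dagger$ otherwise. Put $G_{n-1}=1_{\{0\}}$ and let $M_n$ be the identity. By (\ref{eq:v}), the variance terms for $p<n-1$ are unchanged and $v_{n-1,n}=n^3$. The variable $W$ is multiplied by an independent factor of mean one, which cannot decrease $\Err$, by Jensen's inequality.

Since $\omega_p\geq1$, we have $\Gamma\leq8n^3$. Part 1 follows from Theorems~\ref{thm:general} and~\ref{thm:alloc}.

Either version of the square-root rule gives $\sum_pv_{p,n}/N_p\leq(\sum_pu_p^{1/2})^2/B\leq4n^3/B$, which tends to zero. For large $n$, either version also gives $N_p\leq\lceil Bn^{-3/2}\rceil$ for $p<n-1$. As $\kappa^2(2^{1/2}-1)^2\geq(\log2)^2(2^{1/2}-1)^2>1/20$, this is eventually below the value of (\ref{eq:Nstar}) for horizon $n-1$. Part 1 of Proposition~\ref{prop:blind} completes the proof.
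\end{proof}

\begin{thebibliography}{99}

\bibitem[B\'erard et al.(2014)]{bdd}
J. B\'erard, P. Del Moral and A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electron. J. Probab.}, 19, 2014.

\bibitem[Bhadra and Ionides(2016)]{bi}
A. Bhadra and E. L. Ionides. Adaptive particle allocation in iterated sequential Monte Carlo via approximating meta-models. \emph{Stat. Comput.}, 26:393--407, 2016.

\bibitem[C\'erou et al.(2011)]{cdg}
F. C\'erou, P. Del Moral and A. Guyader. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 47:629--649, 2011.

\bibitem[Chan and Lai(2013)]{cl}
H. P. Chan and T. L. Lai. A general theory of particle filters in hidden Markov models and some applications. \emph{Ann. Statist.}, 41:2877--2904, 2013.

\bibitem[Chatterjee and Diaconis(2018)]{cd}
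S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28:1099--1135, 2018.

\bibitem[Del Moral(2004)]{dm}
P. Del Moral. \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer, 2004.

\bibitem[Golowich et al.(2026)]{gol}
N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

\bibitem[Grassberger(1997)]{gr}
P. Grassberger. Pruned-enriched Rosenbluth method: simulations of $\theta$ polymers of chain length up to 1\,000\,000. \emph{Phys. Rev. E}, 56:3682--3693, 1997.

\bibitem[Janati El Idrissi et al.(2024)]{jlp}
Y. Janati El Idrissi, S. Le Corff and Y. Petetin. Variance estimation for sequential Monte Carlo algorithms: a backward sampling approach. \emph{Bernoulli}, 30:911--935, 2024.

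\bibitem[Kahane and Peyri\`ere(1976)]{kp}
J.-P. Kahane and J. Peyri\`ere. Sur certaines martingales de Benoit Mandelbrot. \emph{Adv. Math.}, 22:131--145, 1976.

\bibitem[Le Fay et al.(2026)]{lcv}
Y. Le Fay, N. Chopin and M. Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352, 2026.

\bibitem[Lee and Whiteley(2018)]{lw}
A. Lee and N. Whiteley. Variance estimation in the particle filter. \emph{Biometrika}, 105:609--625, 2018. arXiv:1509.00394.

\bibitem[Marion et al.(2018)]{mms}
J. Marion, J. Mathews and S. C. Schmidler. Finite sample bounds for sequential Monte Carlo and adaptive path selection using the $L_2$ norm. arXiv:1807.01346, 2018.

\bibitem[Olsson and Douc(2019)]{od}
J. Olsson and R. Douc. Numerically stable online estimation of variance in particle filters. \emph{Bernoulli}, 25:1504--1535, 2019.

\bibitem[Tsybakov(2009)]{ts}
A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

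\end{thebibliography}

\end{document}
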